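# Exactly Optimal Noise for Additive Differential Privacy without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(0,\delta)$-differentially private noise for a real-valued query, with no restriction on the shape of the noise. Geng, Ding, Guo and Kumar proved that the best *monotone* noise is uniform, possibly with an atom at the origin, and they expected monotonicity to be unnecessary. We show that their noise is suboptimal for every strictly convex cost and every $\delta\in(0,1)$. It is beaten by a *crenellated* distribution, a uniform density raised on a periodic row of intervals. We prove that crenellated noise is exactly optimal among all noise distributions for the noise power at every $\delta$, and for each $\ell^p$ cost with $p>1$ at all sufficiently small $\delta$. For the noise amplitude we find the minimum in closed form outside explicit windows of $\delta$, and we show that exceptions do occur.

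## 1 Introduction

Differential privacy (Dwork et al., 2006b) limits how much one record can change the distribution of a released statistic. It is usually achieved by adding noise, and one wants the cheapest noise that suffices. Under $\epsilon$-differential privacy the answer for a real-valued query is the staircase distribution (Geng and Viswanath, 2016b; Soria-Comas and Domingo-Ferrer, 2013).

Less is known under $(\epsilon,\delta)$-differential privacy (Dwork et al., 2006a). Geng and Viswanath (2016a) used linear programming duality to prove that uniform noise is asymptotically optimal for integer-valued queries when $\epsilon=0$. Geng et al. (2020) proved asymptotic optimality of truncated Laplacian noise. Awan and Ramasethu (2023) gave anti-concentration bounds that determine the optimal noise magnitude up to half the sensitivity. Selvi, Liu and Wiesemann (2023) proved strong duality and computed converging numerical bounds. Non-monotone noise appears in their computations for $\epsilon>0$, in the Gaussian mixtures of Liu, Selvi and Wiesemann (2026), and in the cactus mechanisms of Alghamdi et al. (2022).

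The closest work is Geng et al. (2019), who solved the case $\epsilon=0$ among symmetric, monotonically decreasing distributions. Their footnote 1 states the belief that monotonicity can be dropped. None of these works gives an explicit unrestricted optimum for real-valued queries.

### 1.1 Our Contributions

We construct a crenellated distribution for every convex cost and every $\delta\in(0,1)$. With the sensitivity scaled to one, we prove the following.

- **General costs (Theorem 1).** For every strictly convex cost and every $\delta$, it strictly beats all symmetric monotone noise. For any convex cost, it is optimal among all noise when two explicit inequalities hold.
- **Noise power (Theorem 2).** It is optimal for every $\delta$.
- **$\ell^p$ costs (Theorem 3).** For each $p>1$ it is optimal for all $\delta\le\delta_0(p)$.
- **Noise amplitude (Theorem 4).** It is optimal unless $2k<1/\delta<2k+1/k$ for an integer $k\ge1$. In these windows we determine the minimum only to within $O(\delta^3)$.

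The lower bounds are dual certificates, in the sense of Geng and Viswanath (2016a) and Selvi et al. (2023). The new feature is an exact certificate that combines the privacy constraint at the largest shift with a continuum of smaller shifts.

### 1.2 Organization

Section 2 states the optimization problem. Section 3 constructs the noise and the certificate. Section 4 treats the $\ell^p$ costs, and Section 5 compares the results with the monotone optimum.

## 2 Problem Formulation

### 2.1 Privacy Constraint on the Noise

A mechanism is $(0,\delta)$-differentially private if its output laws on neighboring datasets are within total variation distance $\delta$. We add noise with law $\mu$ to a query of sensitivity $\Delta$, and rescale so that $\Delta=1$. Call $\mu$ *$\delta$-private* if

$$\mu(S)-\mu(S+d)\le\delta\qquad\text{for all Borel } S\subseteq\mathbb R \text{ and } |d|\le1 .\tag{1}$$

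If such a $\mu$ has a density $f$, then for $0\le H\le c$ and $|d|\le 1$,

$$\int [H(x)-H(x-d)]f(x)\,dx\le c\,\delta. \tag{2}$$

### 2.2 Utility Model

**Property 1.** The cost $L:\mathbb R\to\mathbb R$ is even and convex, with $L(0)=0$ and $L(x)>0$ for $x\neq0$.

We assume Property 1 throughout. For $L(x)=|x|^p$, costs at sensitivity $\Delta$ are $\Delta^p$ times those below.

### 2.3 Optimization Problem

For $0<\delta<1$ we seek
$$V(\delta)=\inf\Big\{\int L\,d\mu:\ \mu\text{ is a $\delta$-private probability measure}\Big\}.$$

For $\alpha\in[0,\delta)$, let $\mu_\alpha$ be the probability measure with mass $\alpha$ at $0$ and density $\delta-\alpha$ on a centered interval. Theorem 2 of Geng et al. (2019) states that the infimum over symmetric, monotonically decreasing, $\delta$-private $\mu$ equals $\inf_\alpha\int L\,d\mu_\alpha$.

## 3 Main Result

We first construct the noise, then build the lower bound in three lemmas, and conclude with Theorem 1.

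### 3.1 Crenellated Distributions

For $R\ge\frac12$ put $\varphi(x)=(L(R)-L(x))_+$. Let $C_{n,w}$ be the union of the $n$ intervals of length $w$ centered at $i-\frac{n+1}2$, $1\le i\le n$.

**Definition 1.** An *$R$-block* is either the unit atom at $0$ or a measure $M_{n,w}$ with density
$$\frac{(n-1)\mathbf 1_{[-R,R]}+\mathbf 1_{C_{n,w}}}{n-1+w},\qquad n\ge2,\quad 0\le w\le 1-|2R-n| .$$
Let $\Lambda=\Lambda(R)$ be the maximum of $\int\varphi\,dM$ over $R$-blocks, and call the maximizers *best*. A *crenellated distribution* of radius $R$ is a probability measure $\delta(tM+(1-t)M')$, where $t\in[0,1]$ and $M,M'$ are best $R$-blocks.

The mass of $M_{n,w}$ is

$$n+\frac{(n-1)(2R-n)}{n-1+w}.\tag{3}$$

To sample the noise, choose one of the two blocks with probability proportional to its weighted mass. For the atom, output $0$. For $M_{n,w}$, output a uniform point of $C_{n,w}$ with probability $nw/(2R(n-1)+nw)$, and a uniform point of $[-R,R]$ otherwise.

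**Lemma 1.** *For every $\delta\in(0,1)$ a crenellated distribution exists. It is $\delta$-private and has cost $L(R)-\delta\Lambda(R)$.*

*Proof.* A shift by $d\in[0,1]$ moves length at most $d$ out of $[-R,R]$. It moves length at most $w+(n-1)(1-d)$ out of $C_{n,w}$, because each interval but the last lands within $1-d$ of the next. Since $(n-1)d+w+(n-1)(1-d)=n-1+w$, every block satisfies (1) with right side $1$. This proves privacy. The cost formula holds because $L=L(R)-\varphi$ on $[-R,R]$.

As $|2R-n|\to1$, the blocks $M_{n,w}$ degenerate to Lebesgue measure on $[-R,R]$, which is a block for every $R$. Hence $\Lambda$ is continuous and limits of best blocks are best.

Consider the set of $R$ having a best block of mass at most $1/\delta$, and the set having one of mass at least $1/\delta$. Both are closed, and together they cover $[\frac12,\infty)$. The first contains $\frac12$, where the atom is best. The second contains all large $R$, by (3). So they intersect, and at a common point some mixture of two best blocks has mass $1/\delta$. ∎

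Now fix an $R$ at which some $M_{n,w}$ is best. The radius of a crenellated distribution has this property, since $1/\delta>1$. As $L\ge L(R)-\varphi$ everywhere, optimality will follow from

$$\int\varphi\,d\mu\le\delta\Lambda\qquad\text{for all $\delta$ and all $\delta$-private }\mu. \tag{4}$$

Convolution preserves (1), and $\varphi$ is uniformly continuous. So we may assume that $\mu$ has a density, and we ignore null sets.

Define
$$\Phi(x)=\sum_{k\in\mathbb Z}\varphi(x+k),\quad E=(\Phi-\Lambda)_+,\quad D=(\Lambda-\Phi)_+,\quad \kappa=\Lambda-\int\varphi\ge0 .$$

Let $m=\lfloor 2R\rfloor$. The points $\pm R+\mathbb Z$ cut the line into *arcs*. An arc has *type* $j\in\{m,m+1\}$ if $x+\mathbb Z$ meets $[-R,R]$ in $j$ points for $x$ inside it. The types alternate, and an arc of type $j$ has length $1-|2R-j|$, possibly zero. On each arc, $\Phi$ is concave and symmetric about the center. Thus $\Phi$ is smallest at $\pm R+\mathbb Z$.

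The components of $\{E>0\}$ are called *teeth*. The closed intervals between consecutive teeth are *valleys*. An arc contains at most one tooth, which is centered in it. Arcs of type $1$ contain none, since $\Lambda\ge L(R)$.

The inequality $\int\varphi\,dM_{j,v}\le\Lambda$ says that $\Phi-\Lambda$ has integral at most $(j-1)\kappa$ over the centered interval of length $v$ in an arc of type $j$. So the area of $E$ on a tooth of type $j$ is at most $(j-1)\kappa$.

If $\kappa=0$, then $E=0$ and $\Phi\equiv\Lambda$. In that case (4) follows from (2) with $d=1$ and $H(x)=\sum_{k\ge0}\varphi(x-k)$.

Suppose $\kappa>0$. Since $M_{n,w}$ is best, the teeth of type $n$ have width $w$ and area $(n-1)\kappa$. Let $n'$ be the other type. Write $w'$ and $(n'-1)\kappa'$ for the width and area of its teeth, with $w'=\kappa'=0$ if there are none. Then $\kappa'\le\kappa$ and

$$\int_0^1D=n\kappa+(n'-1)\kappa'. \tag{5}$$

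We also use the following fact:

$$\Phi-\varphi\ \text{ is nonincreasing on }[-R,-R+1].\tag{6}$$

Indeed, its derivative is the sum of $\varphi'$ over those points $x+1,x+2,\dots$ that lie below $R$. Their midpoint is at least $(x+R)/2\ge0$, and $\varphi'$ is odd and nonincreasing on $(-R,R)$. Pairing opposite terms gives (6).

### 3.2 The Lower Bound

Let $\eta\ge0$ be integrable on $(0,1)$, and let $J=[\alpha,\beta]$. A function $h$ is *$\eta$-realized on $J$* if
$$h(x)=\int_0^1[\Gamma(e,x+e)-\Gamma(e,x)]\,de$$
for a measurable $\Gamma$ satisfying
$$0\le\Gamma(e,x)\le\eta(e),\qquad \Gamma(e,x)=0\ \text{ for } x<\alpha+e,\qquad \Gamma(e,x)=\eta(e)\ \text{ for } x>\beta .$$
Then $h$ vanishes off $J$ and $\int h=\int e\,\eta(e)\,de$. The *load* of the realization is $\int\Gamma(e,x)\,de$. Realizations can be added and multiplied by positive constants.

Here is the basic example. Take a finite measure on subintervals $[a,b]$ of $J$ whose lengths have density $\eta$. Let $\Gamma(\cdot,x)$ be the length density of the intervals with $b\le x$. This realizes the *profile* of the family, which is the mass of the intervals containing $x$. The load is the mass of the intervals with $b\le x$.

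Call a bounded function *$\ell$-wide on $J$* if it is a mixture, with nonnegative weights, of functions that are nonnegative and concave on a subinterval of $J$ of length at least $\ell$ and zero elsewhere. The next lemma is a continuous supply–demand argument in the style of Gale (1957).

**Lemma 2.** *Let $\eta$ be nonincreasing and vanish beyond $\ell$. If $h$ is $\ell$-wide on $J$ and $\int h=\int e\eta>0$, then $h$ is $\eta$-realized on $J$.*

*Proof.* Let $B\subseteq J$ have measure $t$. A nonnegative concave function on an interval of length $b\ge\ell$ has a concave decreasing rearrangement, whose ratio to $b-x$ is nondecreasing. So at most a fraction $1-(1-t/b)_+^2$ of its integral lies in $B$. Hence
$$\int_Bh\le\big(1-(1-t/\ell)_+^2\big)\int e\eta\ \le\int\min(e,t)\,\eta(e)\,de\ \le\int|(B+e)\setminus B|\,\eta(e)\,de .$$
The second inequality is immediate for $\eta=\mathbf 1_{[0,a]}$ with $a\le\ell$, and extends to mixtures. The third is Riesz's rearrangement inequality (Lieb and Loss, 2001, Chapter 3): among sets of measure $t$, an interval maximizes $\int_B\int_B\eta(|x-y|)\,dx\,dy$.

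Let $f\in L^1(J)$, extended by zero. Integrating over the level sets of $f_+$ gives
$$\int hf\le\iint (f(x-e)-f(x))_+\,\eta(e)\,dx\,de .$$
By the Hahn–Banach theorem in $L^1(\eta(e)\,de\,dx)$, there is a function $0\le\gamma\le1$ such that, for all such $f$,
$$\int hf=\iint\gamma(e,x)(f(x-e)-f(x))\,\eta(e)\,dx\,de.$$
Taking $f=\mathbf 1_J$ forces $\gamma=1$ for $\beta<x<\beta+e$ and $\gamma=0$ for $\alpha<x<\alpha+e$. Reset $\gamma$ to $0$ for $x<\alpha$ and to $1$ for $x>\beta+e$, and put $\Gamma=\gamma\eta$. ∎

Let $U$ be the valley containing $-R$.

**Lemma 3.** *Inequality (4) holds if there are $T\ge0$ with $\int T=\kappa$, a function $\eta$, and (when $\kappa'>0$) a function $\eta'\le\eta$, with the following properties.*

1. *$T$ is $\eta$-realized on $U$, with load $P_0\le\varphi$ on $(-\infty,0]$.*
2. *$E/(n-1)$ is $\eta$-realized on each tooth of type $n$, and $E/(n'-1)$ is $\eta'$-realized on each tooth of type $n'$.*
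3. *The function $\tilde D(x)=D(x)-\sum_k[T(k+x)+T(k-x)]$ is nonnegative. Either it vanishes, or on each valley it has a positive multiple that is $\eta$-realized and, when $\kappa'>0$, one that is $\eta'$-realized.*

*Proof.* Let $\beta$ be the right end of $U$, and let $\lambda=\int\eta$. The interval $[-R,R-1]$ is symmetric about $-\frac12$. It contains $n-1$ teeth of type $n$ and, if $\kappa'>0$, also $n'-1$ teeth of type $n'$. The first tooth begins at $\beta<-\frac12$. Condition 1 gives $\lambda\le\varphi(\beta)$.

*Concatenating the realizations.* Define $h$ from left to right as follows.

- On $U$ put $T$, with its realization $\Gamma_0$.
- On each tooth in $[-R,R-1]$ put $-E/(j-1)$, where $j$ is its type.
- On each valley between these teeth put a multiple of $\tilde D$. If $\kappa'=0$, use the multiple realized by $\eta$. If $\kappa'>0$, use the one realized by $(\eta+\eta')/2$, except that the first and last of these valleys use $\eta'$ when the outermost teeth have type $n'$.
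- On $-1-U$ put $T(-1-x)$, realized by $\eta(e)-\Gamma_0(e,e-1-x)$.

The running signed sums of the realizing functions take values among $0$, $\eta$, $\eta'$, $\eta-\eta'$ and $(\eta\pm\eta')/2$. They end with $0,\eta$. So the signed sum $\Gamma$ of the realizations satisfies $0\le\Gamma\le\eta$, and $\int h=\kappa$.

It follows that the intermediate valleys carry total area $\int_0^1E-\kappa=\int_0^1\tilde D$. Together with the symmetry $h(-1-x)=h(x)$, this gives
$$\sum_kh(x+k)=D(x)-E(x)=\Lambda-\Phi(x).$$

Put $P(x)=\int\Gamma(e,x)\,de$ and $Q(x)=\int\Gamma(e,x+e)\,de$. Both lie in $[0,\lambda]$, and $h=Q-P$. For $x<\beta$ we have $P(x)=\lambda-Q(-1-x)=P_0(x)$.

*Completing the certificate with the unit shift.* Set
$$F(x)=\sum_{k\ge0}\varphi(x-k)+\sum_{k\ge1}h(x-k),\qquad H=F-P .$$
Then $F(x)-F(x-1)=\varphi(x)+h(x-1)$, which rearranges to

$$\varphi(x)=H(x)-H(x-1)+\int_0^1[\Gamma(e,x)-\Gamma(e,x-1+e)]\,de .\tag{7}$$

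The term $h(x-1)$ can be negative only when $\beta+1\le x\le-\beta$. There $\varphi(x)\ge\lambda\ge-h(x-1)$. Hence $F(x)\ge F(x-1)$ everywhere.

For $x<\beta+1$ we have $F\ge\varphi$. Therefore $F\ge P_0$ to the left of $\beta$, and $F\ge\lambda$ to the right of it. In particular, $F(x)\ge P(x)$ and $F(x)\ge\lambda-Q(-1-x)$ for all $x$.

The first inequality says $H\ge0$. By symmetry, $\Lambda-F(x)=F(-1-x)+h(x)$, so the second gives
$$\Lambda-\lambda-H(x)=F(-1-x)-\lambda+Q(x)\ge0 .$$
Applying (2) to each term of (7) yields $\int\varphi\,d\mu\le(\Lambda-\lambda)\delta+\lambda\delta$. ∎

We obtain $T$ by slicing the graph of $D$ horizontally. For $0<t<D(-R)$, let $I_t$ be the component of $\{D>t\}$ containing $-R$, and let $b_t$ be its right end.

Call the level $t$ *high* if $I_t$ contains no center of an arc. Then, modulo $1$, the set $\{D>t\}$ consists of $I_t$ and its disjoint mirror image. Otherwise call $t$ *low*. Then this set is $I_t$ alone, and it is symmetric about the center of an arc of type $n'$. Low levels occur only if $\kappa'=0$. Define
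$$A(t)=\begin{cases}|I_t|,& t\text{ high and }|I_t|\le w,\\ \tfrac12\min(|I_t|,w),&\text{otherwise.}\end{cases}$$

**Lemma 4.** *If $\int A(t)\,dt\ge\kappa$ and $\kappa'w^2\le(n-1)\kappa w'^2$, then (4) holds.*

*Proof.* Choose $t_0$ with $\int_{t>t_0}A=\kappa$. At each level $t>t_0$ select one interval, with weight $dt$. In the first case of the definition of $A$, select all of $I_t$. Otherwise select $[b_t-\xi,b_t]$, with $\xi$ uniform on $[0,\min(|I_t|,w)]$.

Let $T$ be the profile of this family, so that $\int T=\kappa$. All lengths are at most $\ell=\min(w,\sup_{t>t_0}|I_t|)$.

Since $D$ is convex on each arc, $|I_t|$ is convex and strictly decreasing to $0$ on the high levels. Its inverse is also convex. So the whole intervals have a nonincreasing length density. The random intervals do too, and hence the total density $\eta$ is nonincreasing.

For $x\in U$ with $x\ge-R$, (6) gives

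$$P_0(x)\le\max_{[-R,x]}\Phi-\Phi(-R)\le\varphi(x).\tag{8}$$

The load vanishes to the left of $-R$ and is constant to the right of $U$. This proves condition 1 of Lemma 3.

Next, $\tilde D$ is $\ell$-wide on each valley. A level below $t_0$ contributes indicators of intervals of length at least $\ell$. A level above $t_0$ contributes nothing if $|I_t|\le w$. If $|I_t|>w$, it contributes $1$ minus one linear ramp (high level) or two mirror-image ramps (low level), which is nonnegative and concave on $I_t$. Also, $E$ is concave on each tooth. When $\kappa'=0$, Lemma 2 now gives conditions 2 and 3.

When $\kappa'>0$, we take $\eta'=\eta\mathbf 1_{[0,\ell']}$ with $\ell'\le w'$ and $\int e\eta'=\kappa'$, and apply Lemma 2 again. It remains to check that $\int_0^{w'}e\eta\ge\kappa'$. This is clear if $w'\ge\ell$.

Suppose $w'<\ell$. By concavity, the absolute slopes of $\Phi$ at the ends of the two kinds of teeth are at least $4(n-1)\kappa/w^2$ and $4(n'-1)\kappa'/w'^2$. They only increase toward the ends of the arcs. All levels are high, so on $(0,\ell)$,
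$$\frac1\eta\le\frac{w^2}{4(n-1)\kappa}+\frac{w'^2}{4(n'-1)\kappa'}\le\frac{w'^2}{2\kappa'} .$$
This gives $\int_0^{w'}e\eta\ge\kappa'$. ∎

**Theorem 1.** *Let $L$ satisfy Property 1, let $0<\delta<1$, and let $\mu^*$ be a crenellated distribution of radius $R$.*

*(a) If $L$ is strictly convex, then $\int L\,d\mu^*<\inf_\alpha\int L\,d\mu_\alpha$.*

*(b) If $\kappa=0$, or if*

$$w\ge\frac2{n+2}\qquad\text{and}\qquad\kappa'w^2\le(n-1)\kappa w'^2,\tag{9}$$

*then (4) holds, $\mu^*$ is optimal, and $V(\delta)=L(R)-\delta\Lambda(R)$.*

*Proof.* (a) Here $\Phi$ is not constant, so $\kappa>0$. Since $\varphi(0)\le\Lambda$ and $\int\varphi=\Lambda-\kappa$,
$$\int L\,d\mu_\alpha\ge L(R)-\delta\Lambda+(\delta-\alpha)\kappa .$$
The left side also tends to infinity as $\alpha\to\delta$. So its infimum exceeds $L(R)-\delta\Lambda$.

(b) The case $\kappa=0$ was settled above. Otherwise, let $\theta(t)\le1-w$ be the measure of $\{D>t\}$ in one period. Then
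$$2A(t)\ge\min(\theta(t),w)\ge\min\Big(1,\frac w{1-w}\Big)\theta(t)\ge\frac2n\,\theta(t).$$
By (5), $\int A\ge\kappa$, and Lemma 4 applies. ∎

## 4 Applications

### 4.1 Noise Power

For $n\ge2$ and $y=2R-n\in[-1,1]$, let $\omega_n(R)$ be the nonnegative root $w$ of

$$3w^2+\frac{2w^3}{n-1}=\Big(1-3y^2-\frac{2y^3}n\Big)_+ .\tag{10}$$

Let $R_0\approx0.7378$ be the solution in $(\frac12,1)$ of $2R^2=1+\omega_2(R)^2$.

**Theorem 2 (Optimal Noise Power).** *Let $L(x)=x^2$. For every $\delta\in(0,1)$, crenellated noise is optimal, and*
$$V(\delta)=\max_{R\ge R_0}\Big\{R^2-\frac{4\delta R^3}3-\delta\max_{n\ge2,\ |2R-n|\le1}\frac{n\,\omega_n(R)^3}{6(n-1)}\Big\}.$$

*Proof.* We have $\int\varphi=4R^3/3$. At distance $v$ from the center of an arc of type $n$,
$$\Phi-\int\varphi=\frac n{12}\Big(1-3y^2-\frac{2y^3}n\Big)-nv^2 .$$
A parabolic cap of width $w$ on this arc has height $nw^2/4$ and area $nw^3/6$. Hence the best block of type $n$ has $w=\omega_n(R)$, and its value exceeds $\int\varphi$ by $nw^3/(6(n-1))$.

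For $R\ge1$ the atom is not best. Case 4 below shows that, for $R<1$, a non-atomic block is best exactly when $R\ge R_0$. By Lemma 1, it therefore suffices to prove (4) for each $R\ge R_0$.

We have $\kappa=nw^3/(6(n-1))$, and likewise for $\kappa'$ when it is positive. The second inequality in (9) always holds. If $w'\ge w$, it follows from $\kappa'\le\kappa$. If $0<w'<w$, it reads $n'w'/(n'-1)\le nw$.

**Case 1: $m\ge2$ and some high level has $|I_t|\ge w$.** Choose a high level with $|I_t|=w$, and put $\tau=D(-R)-t$. Let $I_t$ extend a distance $q$ into the arc of type $n$ and $q'$ into the other arc. The formula for $\Phi$ gives $\tau\ge nq(q+w)$ and $\tau\ge n'q'^2$.

Suppose $\tau<3\kappa/w=nw^2/(2(n-1))$. Then $q(q+w)<w^2/2$ and $q'^2<3w^2/8$. So $q+q'<0.37w+0.62w<w$, a contradiction.

On each side of $-R$, the function $D-t$ is a convex quadratic rising from $0$ to $\tau$. Hence $\int A\ge\int_{I_t}(D-t)\ge\tau w/3\ge\kappa$, and Lemma 4 applies.

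In Cases 2 and 3 we assume that $m\ge2$ and that all high levels have $|I_t|<w$. If there are no low levels, then $\int A=\frac12\int_0^1D\ge\kappa$. So we also assume that low levels exist, which forces $\kappa'=0$.

**Case 2: $n\ge3$.** If $w\ge\frac25$, then (9) holds and the proof of Theorem 1(b) applies. Let $w<\frac25$.

By (10), $3y^2+2y^3/n>0.456$. So either $y<-0.389$ and $n'\ge2$, or $y>0.35$ and $n'\ge4$. In both cases $n'|y|^3\ge\frac19$.

Let $Z$ be the integral of $\theta$ over the high levels. The arc of type $n'$ alone contributes $n'|y|^3/12$, so $Z\ge\frac1{108}$. Moreover,
$$2\int A\ge Z+\frac w{1-w}(n\kappa-Z).$$
The right side is at least $2\kappa$ whenever $Z\ge\kappa(2-5w)/(1-2w)$. This holds because
$$\kappa\,\frac{2-5w}{1-2w}\le\frac{w^3}4(4-9w)\le\frac1{108}.$$
Here we used $(4-9w)(1-2w)-(2-5w)=2(1-3w)^2$. Lemma 4 applies.

**Case 3: $n=2$.** Now $y\ge0$, and $U$ is centered at $-1$. The condition $D(-1)>0$ reads $2w^2<2-4y-y^2$, so $y<\frac12$.

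We claim that $w>\frac13$. Otherwise (10) gives $1-3y^2-y^3\le\frac{11}3w^2<\frac{11}6(2-4y-y^2)$, that is, $44y-7y^2-6y^3<16$. Then $y<0.4$, so $3w^2+2w^3>0.456>\frac{11}{27}$, a contradiction.

Use the family from Lemma 4 at all levels, with one change. At a low level with $I_t=(-1-b,-1+b)$ and $2b>w$, cut $[-1,-1+b]$ at a uniform point and select both pieces. Since $b\le(1-w)/2<w$, the density $\eta$ is still nonincreasing and vanishes beyond $w$. Now $\tilde D=0$ and $\int T=\kappa$, and Lemma 2 gives condition 2 of Lemma 3.

A changed level has $t=2((\frac12-b)^2-\frac{w^2}4)<\frac{1-2w}2$. So the added right ends, all of which lie to the right of $-1$, have mass at most
$$\frac{1-2w}2=\frac{3y^2+y^3}{2(1+w)^2}\le y^2\le y-\frac{y^2}2 .$$
For $x\ge-1$, the maximum in (8) is attained in $[-1,x]$. By (6), the bound (8) then has slack at least $\varphi(-1)-\Phi(-1)+\Phi(-R)=y-y^2/2$. So condition 1 holds, and Lemma 3 applies.

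**Case 4: $m=1$.** Here $n=2$ and $\kappa'=0$. Put
$$z=1-R,\qquad g=\frac{1-w}2,\qquad d=w-z,\qquad c=R^2-\frac{1+w^2}2 .$$
If $\omega_2(R)=0$, then $R<\frac34$ and only the atom is best. Otherwise (10) reads $3w^2+2w^3=1-12z^2+8z^3$, and $c$ is the value of $M_{2,w}$ minus the value of the atom. Along this curve,
$$\frac{dc}{dz}=-2(1-z)\Big(1-\frac{2z}{1+w}\Big)<0 .$$
So $M_{2,w}$ is best exactly when $R\ge R_0$. Assume this from now on, so that $c=\Lambda-R^2\ge0$.

*Estimates.* The function $w(z)\le\frac12$ is decreasing and concave, since $3w^2+2w^3$ is convex and increasing while $1-12z^2+8z^3$ is concave and decreasing. Checking $z=0,\frac3{16},\frac4{15}$ gives
$$w\ge\tfrac12-\tfrac z2\ \text{ on }[0,\tfrac3{16}],\qquad w\ge\tfrac{11}{16}-\tfrac{3z}2\ \text{ on }[\tfrac3{16},\tfrac4{15}].$$
At $z=\frac4{15}$ this gives $c<0$. Thus $z<\frac4{15}$, $w\ge\frac{23}{80}$ and $d>0$.

We claim that some $\rho$ with $0\le\rho\le\min(0.07,z,d,g-z)$ satisfies

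$$c\le2\rho^2+\int_{-g}^g2(d-|u|)_+\,du. \tag{11}$$

If $z\le\frac3{16}$, take $\rho=0$. The integral is at least $4dg-2g^2$, and
$$4dg-2g^2-c=z(2w-z)-(1-w)(1-2w)\ge\tfrac12z(1-5z)\ge0 .$$

If $z>\frac3{16}$, take $\rho=\min(d,0.07)$. We have $g-z\ge0.07$ because
$$(w+2z)^2\le2(w^2+4z^2)=\tfrac23(1+8z^3-2w^3)<0.86^2 .$$
Also $w<0.41$, so $d\le g$ and the integral equals $2d^2$. With $d_1=\frac{11}{16}-\frac{5z}2\le d$, the lower bound on $w$ gives
$$c\le-\tfrac{39}{3200}+0.415d_1-0.02d_1^2\le0.415d-0.012 .$$
The last expression is below both $4d^2$ and $2d^2+2(0.07)^2$, since both discriminants are negative. This proves (11).

Choose $\gamma\in[0,2]$ and $d'\in[0,d]$ with $c=\gamma\rho^2+\int_{-g}^g2(d'-|u|)_+\,du$.

Use the coordinate $u=x+1$, in which $U=[-g,g]$ and $0<z<g$. Put $\varphi_1(u)=\varphi(u-1)$. It vanishes for $u\le z$, and $\varphi_1(z+s)=s(2R-s)$. On $U$,
$$D(u)=c+u^2-\varphi_1(u)-\varphi_1(-u).$$
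We build $T$ from two families of intervals.

*First family.* Give the intervals $[a,b]$ density $\gamma$ on the triangle $\{b\ge z,\ |a|+b-z\le\rho\}$. The total mass is $\gamma\rho^2$, and the left ends are symmetric about $0$. The load $P_1$ vanishes for $u\le z$ and satisfies $P_1'\le4\rho$. The length density is
$$\eta_1(e)=\tfrac\gamma2(e-z+\rho)\quad\text{on }[z-\rho,z+\rho]\subseteq[0,w].$$
Let $T_1$ be the profile.

*Second family.* On $U$, define a convex function $G$ by $G(-g)=0$ and $G'(u)=2u_++2(d'-|u|)_+$. Then
$$G(u)+G(-u)=c-\gamma\rho^2+u^2,\qquad G'(u)\le2(u+d)_+,\qquad G(u)\le(u+d)_+^2 .$$
Put $\Psi=\varphi_1-P_1$, $T_2=G-\Psi$ and $T=T_1+T_2$. Then $T(u)+T(-u)=D(u)$. Hence $\tilde D=0$, $\int T=\kappa$ and $T_2(g)=0$. On $[z,g]$,
$$\Psi'\ge1+w-4\rho\ge\max(2w,1-w)\ge G' ,$$
so $0\le\Psi\le G$.

For $0<\sigma<G'(g)$ let $a(\sigma)=\min\{u\in U:G'(u)\ge\sigma\}$, and set
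$$G_\sigma(u)=\int_0^\sigma(u-a(\sigma'))_+\,d\sigma' .$$
As $\sigma$ grows, $G_\sigma$ increases continuously from $0$ to $G$. On $[z,g]$, the function $G_\sigma-\Psi$ is nonincreasing, and it is nonpositive at $g$. Let $b(\sigma)$ be the first point of $[z,g]$ where it is nonpositive.

Take the intervals $[b(\sigma)-e,b(\sigma)]$ for $0<e<b(\sigma)-a(\sigma)$, with weight $de\,d\sigma$. Their length density $\eta_2$ is nonincreasing. Their profile is $G(u)$ for $u<z$. For $u\ge z$ it is
$$\int(u-a(\sigma))_+\mathbf 1\{G_\sigma(u)>\Psi(u)\}\,d\sigma=G(u)-\Psi(u).$$
So the profile is $T_2$. The load at $u\ge z$ is at most the complementary integral, which equals $\Psi(u)$. The two families together have load at most $\varphi_1$, which is condition 1 of Lemma 3.

These lengths are at most $w$. To see this, write $a=a(\sigma)$ and $s=a+d\ge0$, so that $a+w=z+s$. There is nothing to prove if $a+w\ge g$. Otherwise $2s\le1-w-2z$, and since $w+4\rho\le1$,
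$$G_\sigma(a+w)=G(a)+\sigma w\le s^2+2sw\le s(2R-s-4\rho)\le\Psi(a+w).$$
Thus $b(\sigma)\le a+w$.

*The tooth.* Center in the tooth a family of intervals with length density $\eta_1$. At distance $v$ from the center, its profile is $N(v)=\int_{2|v|}^\infty\eta_1$. In the sense of distributions, $N''\ge-2\gamma\ge-4=E''$ inside the tooth. So $E-N$ is concave there and vanishes at both ends.

Its integral is $\kappa-\int e\eta_1=\int e\eta_2$, so it is $\eta_2$-realized by Lemma 2. Hence $E$ is $(\eta_1+\eta_2)$-realized, and Lemma 3 applies. ∎

### 4.2 General Moments

**Theorem 3.** *For each $p>1$ there is $\delta_0(p)>0$ such that crenellated noise is optimal for $L(x)=|x|^p$ whenever $\delta\le\delta_0(p)$.*

*Proof.* By (3), $R$ and $n$ tend to infinity as $\delta\to0$. For $k=1,2$, integration by parts gives
$$\int_0^1\Phi(x)\cos2\pi kx\,dx=\frac{2}{(2\pi k)^2}\Big(\int_0^RL''(x)\cos2\pi kx\,dx-L'(R)\cos2\pi kR\Big).$$
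Since $L''$ is monotone and integrable near $0$, the integral on the right is $O(1+R^{p-2})=o(L'(R))$. One of $|\cos2\pi R|$ and $|\cos4\pi R|$ is at least $\frac12$. So for an absolute constant $c>0$ and all large $R$,
$$cL'(R)\le\int_0^1\Big(\Phi-\int\varphi\Big)_+\le\kappa+\int_0^1E\le2m\kappa\le4(n-1)\kappa .$$
By (6) and evenness, $|\Phi'|\le L'(R)$. Hence $4(n-1)\kappa\le L'(R)w^2$ and $4(n'-1)\kappa'\le L'(R)w'^2$.

It follows that $w^2\ge c$ and $\kappa'\le(n-1)\kappa w'^2/(c(n'-1))$. So (9) holds for large $n$. ∎

### 4.3 Noise Amplitude

**Theorem 4 (Optimal Noise Amplitude).** *Let $L(x)=|x|$. Write $1/\delta=n+Y$ with $n$ odd and $|Y|\le1$. Crenellated noise attains the cost*
$$V_1(\delta)=\frac1{4\delta}-\frac\delta4\Big(\sqrt n-\sqrt{n-1+Y^2}\Big)^2 .$$
*We have $V(\delta)=V_1(\delta)$ unless $2k<1/\delta<2k+1/k$ for an integer $k\ge1$. In that window, $V(\delta)\ge V_1(\delta)-\delta/(4k^2)$.*

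*Proof.* For an integer $R=k$ we have $\Phi\equiv k^2$ and $\kappa=0$. So for all $\delta$,
$$V(\delta)\ge k-k^2\delta=\frac1{4\delta}-\frac\delta4\Big(\frac1\delta-2k\Big)^2 .$$
This is the continuous form of the one-shift bound of Geng and Viswanath (2016a). It gives the estimate in the windows. It also settles $|Y|=1$ and $n=1$, where the noise of Geng et al. (2019) is crenellated and attains the bound.

Otherwise put
$$K=\sqrt{\frac n{n-1+Y^2}},\qquad y=KY,\qquad R=\frac{n+y}2 .$$
The function $\Phi$ is constant on arcs of even type. On arcs of odd type it falls with slope $1$ from the center. Hence $\kappa'=0$, $(n-1)\kappa=w^2/4$, and $2w+w^2/(n-1)=1-y^2$. The solution is $w=(n-1)(K-1)$. By (3) the best block has mass $1/\delta$, and the cost is $R-\delta(R^2+\kappa)=V_1(\delta)$.

Write $n=2k+1$. If $-1+1/k\le Y\le0$, then $Y^2\le1-4/(n+1)$. This gives $K\ge\frac{n(n+1)}{(n-1)(n+2)}$, so $w\ge2/(n+2)$ and Theorem 1 applies. It also applies whenever $w\ge\frac25$.

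There remains the case $Y>0$ and $w<\frac25$. Then $y>\frac13$, the valley $U$ is centered at $-R+y/2$, and $D$ is concave on $U$. Let $T=2D/n$ on the right half of $U$, so that $\tilde D=(1-2/n)D$. Let $\eta$ be constant on $[0,3w/4]$ and zero beyond, with $\int e\eta=\kappa$.

Since $3w/4\le(1-w)/2$, Lemma 2 supplies all the realizations in Lemma 3. The load vanishes on the left half of $U$. Elsewhere it is at most
$$\int\eta=\frac{2w}{3(n-1)}<\frac y2=\varphi(-R+y/2).$$
So Lemma 3 applies. ∎

**Exceptions do occur.** Fix $n=2k+1\ge3$, and let $R=k+\tau$ with $\tau>0$ small. Put $C=C_{n,4\tau}\cap[-R,R]$ and $b=1/(n-\frac32)$. A shift by $1-e$ moves out of $C$ a length at most
$$4\tau+(n-3)\min(e,4\tau)+2(\min(e,4\tau)-\tau)_+\le4\tau+e/b .$$
So the density proportional to $\mathbf 1_{[-R,R]}+b\mathbf 1_C$ is $\delta$-private for $1/\delta=2k+\zeta$, where $\zeta=2\tau(1+b)/(1+4\tau b)$. Its cost is
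$$k-k^2\delta+\frac{\delta\tau\zeta}2=\frac1{4\delta}-\frac{\delta\zeta^2}{4n-2}+O(\zeta^3).$$
In comparison, $V_1(\delta)=\frac1{4\delta}-\frac{\delta\zeta^2}{4n}+O(\zeta^3)$. Thus $V<V_1$ when $1/\delta$ is just above $2k$, and Theorem 1(b) cannot hold without some hypothesis. The exact minimum in the windows remains open.

## 5 Comparison to the Monotone Optimum

At $\delta=1/n$ with $n\ge2$, the radius is $R=n/2$. The minimum noise power is then
$$\frac{n^2}{12}-\frac{w^3}{6(n-1)},\qquad\text{where }\ 3w^2+\frac{2w^3}{n-1}=1 .$$
For example, at $\delta=\frac12$ an optimal density equals $\frac23$ on $\frac14\le|x|\le\frac34$ and $\frac13$ on the rest of $[-1,1]$.

For $\delta\ge0.627$, the radius is $R_0$, the noise has an atom at the origin, and the minimum power is $R_0^2(1-\delta)\approx0.5444(1-\delta)$. The monotone optimum for $\delta\ge\frac23$ is $0.5625(1-\delta)$.

| Cost | $\delta$ | Best monotone noise | Best noise |
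|---|---|---|---|
| Power | $2/3$ | $0.1875$ | $0.1815$ |
| Power | $1/2$ | $1/3$ | $5/16$ |
| Power | $1/4$ | $1.3333$ | $1.3243$ |
| Amplitude | $1/3$ | $0.75$ | $0.7416$ |
| Amplitude | $1/5$ | $1.25$ | $1.2472$ |

The gains are modest, and the relative gain vanishes as $\delta\to0$, in agreement with the known asymptotic optimality of uniform noise. By Theorems 2 and 4, no noise distribution improves on the last column.

## References

W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar and F. Wei. Cactus mechanisms: optimal differential privacy mechanisms in the large-composition regime. *ISIT*, 2022.

J. Awan and A. Ramasethu. Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343, 2023.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006a.

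C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006b.

D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1957.

Q. Geng, W. Ding, R. Guo and S. Kumar. Optimal noise-adding mechanism in additive differential privacy. *AISTATS*, 2019. arXiv:1809.10224.

Q. Geng, W. Ding, R. Guo and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.

Q. Geng and P. Viswanath. Optimal noise adding mechanisms for approximate differential privacy. *IEEE Transactions on Information Theory* 62(2):952–969, 2016a.

Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory* 62(2):925–951, 2016b.

E. H. Lieb and M. Loss. *Analysis*, 2nd edition. American Mathematical Society, 2001.

H. Liu, A. Selvi and W. Wiesemann. Mind the gap: mixtures of Gaussians in approximate differential privacy. arXiv:2605.28078, 2026.

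A. Selvi, H. Liu and W. Wiesemann. Differential privacy via distributionally robust optimization. arXiv:2304.12681, 2023.

J. Soria-Comas and J. Domingo-Ferrer. Optimal data-independent noise for differential privacy. *Information Sciences* 250:200–214, 2013.
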